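\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{\bf\Large Tail dependence and clustering of high values\\ in elliptic extremal Markov fields on the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract:} Pairwise tail dependence coefficients do not in general control the extremal index of a random field. We show that they do for max-stable fields whose exponent measure is Markov, with a smooth and uniformly elliptic log-density, on a bounded-range network of well-spread sites in a square. The sites need not form a grid, and the field may be non-stationary and anisotropic. Every extremal coefficient of such a field is within a constant factor of that of the H\"usler--Reiss model with the same variogram, and the constant does not depend on the number of sites. Two such fields with comparable pairwise coefficients therefore have comparable extremal coefficients on all subsets. The spatial extremal index has the same critical decay rate throughout the class. It is bounded away from zero if tail dependence at distance $r$ is $O(r^{-\eta})$ for some $\eta>1$, and it is zero if tail dependence is at least of order $1/r$. When the decay is $r^{-\eta+o(1)}$, the index is approximated by averages of local extremal indices if $\eta>1$, while $N$ sites behave like $N^{2\sqrt\eta-\eta+o(1)}$ independent ones if $\eta\le1$.

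{\bf Key Words:} Spatial extremal index, tail dependence, extremal graphical model, H\"usler--Reiss distribution, gradient field
\end{quote}

\section{Introduction}

A storm or a heat wave is usually recorded at many stations at once, so a large network carries fewer independent extremes than it has stations. How many fewer is a question about all the stations jointly. Data, on the other hand, are most informative about two stations at a time, and spatial models are commonly fitted and checked through pairs. It is therefore important to know when pairs are enough.

Ferreira, Pereira and Martins (\cite{FPM}) measure this loss by the spatial extremal index $\theta_A$ of a non-stationary field observed on irregular sets $A_n\subset\R^2$. Under a mixing condition and a local condition $D''$, they express $\theta_A$ as a limiting average of local tail dependence quantities. They point out that these conditions are hard to check.

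For a max-stable field with unit Fr\'echet margins, the extremal coefficient $\epsilon_B$ of a finite set $B$ (\cite{ST}) and the tail dependence coefficient $\lambda$ are given by
\[
P\Big(\bigvee_{x\in B}Z(x)\le u\Big)=e^{-\epsilon_B/u},\qquad
\lambda(x,y)=\lim_{u\to\infty}P(Z(y)>u\mid Z(x)>u)=2-\epsilon_{\{x,y\}}.
\]
The index of \cite{FPM} then takes the following form.

\begin{definition}
Let $\mathbf Z_A$ be a sequence of max-stable fields with unit Fr\'echet margins, defined on sets $A_n$ with $f(n)=\sharp A_n\to\infty$. Its spatial extremal index is $\theta_A=\lim_n\epsilon_{A_n}/f(n)$, when the limit exists. We write $\underline\theta_A$ for the lower limit.
\end{definition}

For stationary fields there are now general formulas for the index in terms of runs or of the whole tail field (\cite{Soja}, \cite{Hashorva}), also over irregular index sets (\cite{PW}). For models specified through local interactions, the tail field is well understood on chains and trees (\cite{Smith}, \cite{Segers}), where it is a random walk. Spatial networks have cycles. The extremal graphical models of Engelke and Hitz (\cite{EH}) allow these, but their tail field is then an interacting system, with no closed form for its extremal coefficients.

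In this paper we treat such models in the plane, under uniform ellipticity and smoothness conditions stated in Section 2. The interactions may change arbitrarily from site to site within these bounds. The main result, in Section 3, is that
\begin{equation}\label{main}
C^{-1}\epsilon_B^{\Gamma}\le\epsilon_B\le C\epsilon_B^{\Gamma}\qquad\text{for every set of sites }B,
\end{equation}
where $\epsilon_B^\Gamma$ belongs to the H\"usler--Reiss model with the same variogram $\Gamma$, and $C$ does not depend on the size of the network. Moreover, $\lambda$ determines $\Gamma$ up to a bounded error. It follows that pairs determine all extremal coefficients up to a constant factor.

The closest earlier results concern the Ginzburg--Landau field, which is the logarithm of our tail field when the sites form a grid and all edges carry the same convex potential, up to centering and boundary conditions. Conlon and Spencer (\cite{CS}) showed, for a class of potentials, that the cumulant generating function of a height difference is quadratic up to a bounded error. Belius and Wu (\cite{BW}) found the leading order of the maximum over a box. Schweiger, Wu and Zeitouni (\cite{SWZ}) located this maximum up to bounded fluctuations. These results on the maximum use homogenization, which is not available for arbitrary site-dependent interactions. The proof of (\ref{main}) uses no scaling limit, and applies to all subsets and all threshold profiles.

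Section 4 applies the comparison to $\theta_A$. A union bound gives a positive index when $\lambda$ is summable, which in the plane calls for decay faster than $r^{-2}$. We find that in our class the true threshold is $r^{-1}$. For Gaussian fields with logarithmic variogram, this threshold and the exponent below it are forms of known facts on multiplicative chaos and branching random walks (\cite{Kahane}, \cite{DS}). What is new is their validity for the whole class. Section 5 concludes, and the appendices contain the proofs.

\section{Markov dependence on irregular networks}

Fix $K\ge2$. The letters $c$ and $C$ denote positive constants that depend only on $K$, unless stated otherwise. The same applies to $O(\cdot)$ and to $\asymp$, which means that a ratio lies between $c$ and $C$.

\begin{definition}
A $K$-network is a finite set $A\subset[0,n]^2$, $n\in\mathbb N$, with a graph on it, such that
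\begin{enumerate}
\item distinct sites are at distance at least $1/K$, and every point of the square is within distance $K$ of a site;
\item neighbors are within distance $K$, and any sites $x,y$ are joined by a path of at most $K|x-y|$ edges.
\end{enumerate}
We write $V(x)$ for the set of neighbors of $x$ and $\cE(h)=\sum_{\{x,y\}\text{ edge}}(h_x-h_y)^2$ for $h\in\R^A$.
\end{definition}

Thus $\sharp A\asymp n^2$ and the degrees are bounded. Discs, hexagons and similar regions reduce to the square by a bi-Lipschitz change of coordinates. Sparse or strongly clustered sets of stations are covered as subsets $B\subset A$.

Let $Z$ be max-stable on $A$ with unit Fr\'echet margins, and let $\nu$ be its exponent measure on the logarithmic scale. For $a\in[0,\infty)^A$,
\[
\ell(a):=-\log P\big(a_xZ(x)\le1,\ x\in A\big)=\nu\Big\{\phi:\bigvee_{x\in A}a_xe^{\phi_x}>1\Big\}.
\]
If $\nu$ has a continuous density $e^{-H}$ on $\R^A$, then $H(\phi+t\mathbf 1)=H(\phi)+t$.

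\begin{definition}
The field $Z$ on a $K$-network satisfies condition $M(K)$ if $\nu(d\phi)=e^{-H(\phi)}d\phi$, where $H\in C^3(\R^A)$ and
\begin{enumerate}
\item $\partial_x\partial_yH=0$ whenever $y\notin V(x)\cup\{x\}$;
\item $\sum_{x,y}h_xh_y\,\partial_x\partial_yH(\phi)\ge K^{-1}\cE(h)$ for all $\phi,h\in\R^A$;
\item all partial derivatives of $H$ of orders two and three are at most $K$ in absolute value.
\end{enumerate}
\end{definition}

The first requirement is the pairwise Markov property of \cite{EH}. The second is uniform ellipticity. It holds if $-\partial_x\partial_yH\ge1/K$ on every edge, which is a uniform version of the total positivity studied in \cite{REZ}, but it also allows some negative interactions.

Fix a site $o$. Let $X$ be the random vector with $X_o=0$ and density $e^{-H}$ on $\{\phi_o=0\}$. This is a probability density because $\nu\{\phi_o>0\}=1$, and
\[
Ee^{X_x}=1,\qquad \ell(a)=E\bigvee_{x\in A}a_xe^{X_x},\qquad \epsilon_B=\ell(\mathbf 1_B),\qquad \lambda(x,y)=E\big(e^{X_x}\wedge e^{X_y}\big).
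\]
We put $\Sigma_{xy}=\Cov(X_x,X_y)$ and call $\Gamma(x,y)=\Var(X_x-X_y)$ the variogram of $Z$.

\begin{ex}\label{ex:pair}
Give each edge $e=(x,y)$ of a $K$-network an orientation and a function $U_e\in C^3(\R)$. Suppose that $0<\kappa_-\le U_e''\le\kappa_+$ and that the $U_e'''$ are uniformly bounded. Let $Y$, with $Y_o=0$, have density proportional to $\exp\{-\sum_eU_e(Y_x-Y_y)\}$, and set $X_x=Y_x-\log Ee^{Y_x}$. The corresponding field has
\[
H(\phi)=\phi_o+\sum_eU_e(\phi_x-\phi_y+b_e)+\text{const}
\]
for some numbers $b_e$. It satisfies $M(K')$, with $K'$ depending only on $K$ and the stated bounds. The $U_e$ need not be even or related to one another. Quadratic functions give H\"usler--Reiss models.
\end{ex}

The basic tool is an integration by parts formula. Its kernel stays close to the covariance, on average, even under changes of measure that concentrate on very rare events.

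\begin{lem}\label{stein}
Under $M(K)$ there are bounded functions $\tau_{xy}$ of $X$ with the following properties.
\begin{enumerate}
\item If $g\in C^1(\R^A)$ and its gradient grow at most exponentially, then
\begin{equation}\label{ibp}
\Cov(X_x,g(X))=\sum_yE[\tau_{xy}\,\partial_yg(X)].
\end{equation}
\item If $W>0$, $\log W\in C^2(\R^A)$ has bounded second derivatives, and $\sum_z|\partial_z\log W|\le L$, then
\begin{equation}\label{stab}
\big|E[W(X)(\tau_{xy}-\Sigma_{xy})]\big|\le CL\,EW(X).
\end{equation}
\end{enumerate}
\end{lem}

Exponential weights $W$ give the next two results. The first is an estimate of the kind obtained in \cite{CS} for the homogeneous lattice.

\begin{lem}\label{mgf}
Under $M(K)$ we have $EX_x=-\Sigma_{xx}/2+O(1)$. If $\sum_xw_x=1$ and $\sum_x|w_x|\le3$, then
\begin{equation}\label{quad}
\log E\exp\Big(\sum_xw_xX_x\Big)=-\frac14\sum_{x,y}w_xw_y\Gamma(x,y)+O(1).
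\end{equation}
\end{lem}

\begin{prop}\label{pair}
Under $M(K)$, for all distinct sites $x$ and $y$,
\[
\Gamma(x,y)\asymp\log(2+|x-y|),\qquad \lambda(x,y)\asymp\Gamma(x,y)^{-1/2}e^{-\Gamma(x,y)/8}.
\]
\end{prop}

\section{Comparison of extremal coefficients}

Let $G$ be a centered Gaussian vector with variogram $\Gamma(x,y)=\Var(G_x-G_y)$. The associated H\"usler--Reiss model is defined by
\[
\ell^\Gamma(a)=E\bigvee_xa_xe^{G_x-\Var(G_x)/2},\qquad\epsilon_B^\Gamma=\ell^\Gamma(\mathbf 1_B).
\]
It depends on $G$ only through $\Gamma$ (\cite{KSH}).

To compare $\ell$ with $\ell^\Gamma$ we smooth the maximum. For nonempty $B\subset A$, $m\in\R^B$ and $\beta>1$, let
\begin{equation}\label{soft}
F(\phi)=\Big(\sum_{x\in B}e^{\beta(\phi_x+m_x)}\Big)^{1/\beta}.
\end{equation}
In general this can exceed the maximum by a factor $(\sharp B)^{1/\beta}$. In our setting a fixed $\beta$ loses only a factor two on average.

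\begin{lem}\label{isol}
There is $\beta=\beta(K)>1$ with the following property. Let $A$ be a $K$-network, and let $Y$ have density $e^{-J}$ on $\{\phi_o=0\}$, where $J\in C^2$ has Hessian between $K^{-1}\cE$ and $K\cE$. Then, for all $B$ and $m$,
\[
E\bigvee_{x\in B}e^{Y_x+m_x}\le EF(Y)\le2E\bigvee_{x\in B}e^{Y_x+m_x}.
\]
\end{lem}

From now on $\beta$ has this value. Lemmas \ref{stein}, \ref{mgf} and \ref{isol} lead to the main result.

\begin{thm}\label{univ}
If $Z$ satisfies $M(K)$ and has variogram $\Gamma$, then
\[
C^{-1}\ell^\Gamma(a)\le\ell(a)\le C\ell^\Gamma(a)\qquad\text{for all }a\in[0,\infty)^A,
\]
where $C$ depends only on $K$. In particular, (\ref{main}) holds for every $B\subset A$.
\end{thm}

Together with Proposition \ref{pair}, this gives a Slepian-type inequality stated entirely in terms of tail dependence.

\begin{thm}\label{slep}
Let $Z$ and $Z'$ satisfy $M(K)$ on the same set of sites $A$, possibly with different graphs. Let $B\subset A$ and $L\ge1$. If $\lambda(x,y)\le L\lambda'(x,y)$ for all $x,y\in B$, then
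\[
\epsilon_B'\le CL^C\epsilon_B.
\]
\end{thm}

\begin{ex}
Some structural assumption is needed. Let $\widehat Z$ have independent unit Fr\'echet components and be independent of $Z$. The max-stable field $Z'=(Z\vee\widehat Z)/2$ has $\lambda'=\lambda/2$ off the diagonal and $\epsilon_B'\ge\sharp B/2$. Yet $\epsilon_B/\sharp B$ can tend to zero, as Example \ref{ex:grid} will show.
\end{ex}

\section{Application to the spatial extremal index}

In this section $\mathbf Z_A$ is a sequence of fields on $K$-networks $A_n\subset[0,n]^2$, each satisfying $M(K)$ with the same $K$. No relation between different members of the sequence is required. Constants may also depend on the parameters in the hypotheses, but never on $n$.

\begin{thm}\label{threshold}
\begin{enumerate}
\item Suppose that, for some $\eta>1$ and $L\ge1$, we have $\lambda(x,y)\le L|x-y|^{-\eta}$ for all $n$ and all distinct $x,y\in A_n$. Then $\epsilon_B\ge c\,\sharp B$ for all $B\subset A_n$. In particular $\underline\theta_A>0$.
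\item Let $B_n\subset A_n$. Suppose that, for some $L\ge1$, all $n$ and all distinct $x,y\in B_n$,
\[
\lambda(x,y)\ge\frac{\exp\{-L\sqrt{\log(2+|x-y|)}\}}{L|x-y|}.
\]
Then $\epsilon_{B_n}=o(f(n))$. In particular $\theta_A=0$ if $B_n=A_n$.
\end{enumerate}
\end{thm}

More can be said when the decay of $\lambda$ has a definite exponent.

\begin{definition}
The sequence $\mathbf Z_A$ has tail dependence exponent $\eta>0$ if for each $\delta>0$ there is $C_\delta$ such that, for all $n$ and all distinct $x,y\in A_n$,
\[
C_\delta^{-1}|x-y|^{-\eta-\delta}\le\lambda(x,y)\le C_\delta|x-y|^{-\eta+\delta}.
\]
\end{definition}

Fix any total order on $A_n$, and let $V_r(x)$ consist of the sites that follow $x$ and lie within distance $r$ of it. The local extremal indices of \cite{FPM} for these neighborhoods are
\[
\theta^{(r)}_{\{x\}}=\epsilon_{V_r(x)\cup\{x\}}-\epsilon_{V_r(x)},\qquad\epsilon_\emptyset=0.
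\]

\begin{thm}\label{exponent}
Suppose that $\mathbf Z_A$ has tail dependence exponent $\eta$.
\begin{enumerate}
\item If $\eta>1$, then for all $n$ and all $r\ge1$,
\[
0\le\frac1{f(n)}\sum_{x\in A_n}\theta^{(r)}_{\{x\}}-\frac{\epsilon_{A_n}}{f(n)}\le Cr^{-c}.
\]
Hence, if these averages have a limit $\theta^{(r)}$ for each $r$, then $\theta_A$ exists and equals $\lim_{r\to\infty}\theta^{(r)}>0$.
\item If $\eta\le1$, then $\epsilon_{A_n}=f(n)^{2\sqrt\eta-\eta+o(1)}$.
\end{enumerate}
\end{thm}

The first part gives the averaging formula of \cite{FPM}, with a polynomial error in the size of the neighborhoods. Within our class, its only hypothesis concerns pairs of sites. It includes the range $1<\eta<2$, where $\lambda$ is not summable.

\begin{ex}\label{ex:grid}
Take Example \ref{ex:pair} on the nearest-neighbor grid $A_n=\{0,\dots,n\}^2$, and let $R$ be its effective resistance. The inequalities used for (\ref{BL}) below give $R/\kappa_+\le\Gamma\le R/\kappa_-$.

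On $\mathbb Z^2$ the resistance is $\pi^{-1}\log|x-y|+O(1)$ (\cite{LL}, Section 4.4), and it is a lower bound for $R$. It is also an upper bound, up to a constant $C_\delta$, when $x$ and $y$ are at distance at least $\delta n$ from the boundary. Indeed, the lattice current leaks $O_\delta(1/n)$ at each boundary site, and this can be rerouted along rows and columns with $O_\delta(1/n)$ on each edge.

We apply Proposition \ref{pair} and Theorem \ref{threshold}, using $\epsilon_{A_n}\le\epsilon_{B_n}+\sharp(A_n\setminus B_n)$ to discard the boundary layer. This gives
\[
\underline\theta_A>0\ \text{ if }\ \kappa_+<\frac1{8\pi},\qquad\qquad\theta_A=0\ \text{ if }\ \kappa_-\ge\frac1{8\pi}.
\]
For $U_e(t)=\kappa t^2/2$ the two cases are exhaustive. At the critical value, neighbors near the center have $\Gamma\to4\pi$ and $\lambda\to2(1-\Phi(\sqrt\pi))\approx0.076$, where $\Phi$ is the standard normal distribution function. Quite weak dependence between neighbors is thus enough to make the index vanish.
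\end{ex}

\section{Conclusion}

Under condition $M(K)$, pairwise tail dependence determines every extremal coefficient up to a constant factor, and a H\"usler--Reiss model reproduces all of them to that accuracy. The transition from a positive to a zero extremal index occurs at the decay rate $1/r$, whatever the interactions. Uniform ellipticity is essential to the proofs, so edge potentials of linear growth, such as logistic ones, are not covered.

\appendix
\refstepcounter{section}
\section*{Appendix A: Proofs for Section 2}

Orient the edges, and let $\nabla h$ be the vector of increments of $h\in\R^A$ along them. Let $\cG$ be the space of such vectors and $\Pi$ the orthogonal projection onto $\cG$. Scalar products and norms $\|\cdot\|_p$, including operator norms, refer to counting measure on the edges. We need two preliminary lemmas.

\begin{lem}\label{geom}
Let $A$ be a $K$-network, let $x\ne y$ be sites, and put $r=|x-y|$.
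\begin{enumerate}
\item There is an edge vector $g$ with $\langle g,\nabla h\rangle=h_x-h_y$ for all $h$, with $\|g\|_2^2\le C\log(2+r)$, and with $\|g\|_p\le C(K,p)$ for each $p>2$.
\item There is $h:A\to[-1,1]$ with $h_x=1$, $h_y=-1$, $h_z\le0$ whenever $|z-x|\ge r$, and $\cE(h)\le C/\log(2+r)$.
\item There is $p_0=p_0(K)\in(2,3]$ with $\|\Pi\|_{p_0}\le C$.
\end{enumerate}
\end{lem}

\begin{proof}
1. Choose $U$ uniformly in the part of the square within distance $r$ of $x$, a set of area at least $cr^2$. Mark points at unit spacing on the segments $[y,U]$ and $[U,x]$, replace them by nearby sites, and join consecutive sites by paths of bounded length. The resulting path from $y$ to $x$ stays within distance $C$ of the segments and uses each edge at most $C$ times.

Let $g$ be its expected signed edge count. A segment from $x$ passes near a given edge $e$ only if $U$ lies in a sector of angle $C/(1+d(e,x))$, where $d$ is Euclidean distance. The same holds for $y$. Thus
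\[
|g_e|\le\frac{C}{1+d(e,x)}+\frac{C}{1+d(e,y)},
\]
and $g_e=0$ if $d(e,x)>r+C$. The norm bounds follow, since a disc of radius $t$ meets at most $C(1+t)^2$ edges.

2. Take $h_z=\psi(|z-x|)-\psi(|z-y|)$, where $\psi(t)=(1-\log(1+t)/\log(1+r/2))_+$. Its energy is at most $C\log(2+r)/\log^2(1+r/2)$, and $r\ge1/K$.

3. On the discrete torus, the projection onto gradients is the Fourier multiplier with entries
\[
\frac{(e^{i\xi_j}-1)(e^{-i\xi_k}-1)}{|e^{i\xi_1}-1|^2+|e^{i\xi_2}-1|^2},\qquad j,k\in\{1,2\},
\]
and value zero at $\xi=0$. It is bounded on $\ell^q$ for $1<q<\infty$, uniformly in the size of the torus. This is the discrete Calder\'on--Zygmund inequality, a consequence of the Marcinkiewicz multiplier theorem and transference (\cite{Grafakos}). Even reflection to a torus of side $2(n+1)$ gives the same bound for the projection $\Pi_Q$ on the grid $Q=\{0,\dots,n\}^2$.

Choose maps $\sigma:A\to Q$ and $\rho:Q\to A$ that move points by at most $K$. Summation along paths of bounded length defines linear maps $S_\sigma,S_\rho,S$ on edge vectors such that
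\[
S_\sigma\nabla k=\nabla(k\circ\sigma),\qquad S_\rho\nabla h=\nabla(h\circ\rho),\qquad S\nabla h=h-h\circ\rho\circ\sigma
\]
for $k\in\R^Q$ and $h\in\R^A$. Their matrices have bounded absolute row and column sums. Hence $\Lambda=S_\sigma\Pi_QS_\rho+\nabla S$ is a projection onto $\cG$, with $\|\Lambda\|_q\le C$ for $q=3/2,2,3$.

We pass to the orthogonal projection by the device of Kerzman and Stein (\cite{KS}). Put $D=\Lambda-\Lambda^*$. From $\Pi\Lambda=\Lambda$ and $\Pi\Lambda^*=\Pi$ we get $\Pi(I+D)=\Lambda$. Since $D$ is skew-symmetric, a small $\delta=\delta(K)$ gives
\[
\|I-\delta(I+D)\|_2^2=(1-\delta)^2+\delta^2\|D\|_2^2\le1-\delta.
\]
The $\ell^3$ norm of this operator is at most $C$. By the Riesz--Thorin theorem, its $\ell^{p_0}$ norm is at most $1-\delta/4$ for some $p_0(K)\in(2,3]$. A Neumann series now bounds $(I+D)^{-1}$ on $\ell^{p_0}$, and hence bounds $\Pi$.
\end{proof}

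Identify $\{\phi_o=0\}$ with $\cG$ through $v=\nabla\phi$. Let $\mu$ be the law of $\nabla X$, and write $\mathrm D$ for differentiation in the Euclidean space $\cG$.

The Hessian of $H$ annihilates constants. By the Markov property it is therefore the form $\sum_ea_e(\nabla h)_e^2$, where $a_e=-\partial_x\partial_yH$ for $e=\{x,y\}$. So $\mathrm D^2H(v)$ belongs to the convex set
\[
\mathcal M=\big\{M=\Pi\,\mathrm{diag}(a)\,\Pi:\ \|a\|_\infty\le K,\ \ K^{-1}\le M\le K\text{ on }\cG\big\}.
\]
Furthermore, $a_e$ is a function of the increments $\phi_z-\phi_x$, $z\in V(x)$, with derivatives bounded by $K$. Hence
\begin{equation}\label{alip}
\|a(v)-a(v')\|_3\le C\|v-v'\|_3.
\end{equation}

For a density $e^{-J}$ with positive definite Hessian, the Cram\'er--Rao and Brascamp--Lieb (\cite{BL}) inequalities place the covariance between $(E\,\mathrm D^2J)^{-1}$ and $E(\mathrm D^2J)^{-1}$. Consequently
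\begin{equation}\label{BL}
K^{-1}\le\Cov(v)\le K\quad\text{on }\cG,
\end{equation}
under $\mu$ and under each of its exponential tilts.

The next lemma is the perturbation argument of Meyers (\cite{Meyers}), applied to an ordinary differential equation.

\begin{lem}\label{ode}
There is $p=p(K)\in(2,p_0]$ with the following property. If $u_t\in\cG$ solves $\dot u_t=-M_tu_t+b_t$ with $M_t\in\mathcal M$, then
\[
\|u_t\|_p\le e^{-t/(2K)}\|u_0\|_p+2K\sup_{s\le t}\|b_s\|_p.
\]
\end{lem}

\begin{proof}
For $M\in\mathcal M$ we have $\|\Pi-M/K\|_2\le1-K^{-2}$ and $\|\Pi-M/K\|_{p_0}\le C$. By interpolation, $\|\Pi-M/K\|_p\le1-K^{-2}/2$ for some $p(K)>2$. Now apply Gronwall's inequality to
\[
\frac{d}{dt}(e^{Kt}u_t)=K(\Pi-M_t/K)e^{Kt}u_t+e^{Kt}b_t.\qedhere
\]
\end{proof}

Write $X_x=\langle j_x,v\rangle$ with $j_x\in\cG$. Then $j_o=0$, and otherwise $j_x=\Pi g$ for the vector $g$ of Lemma \ref{geom} joining $o$ to $x$. Since $2<p\le p_0$,
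\begin{equation}\label{jp}
\|j_x\|_p\le C\qquad\text{for all }x\in A.
\end{equation}

\subsection*{Proof of Lemma \ref{stein}}

We use a covariance representation of Helffer--Sj\"ostrand type, as is customary for gradient fields (\cite{NS}), and couple solutions by giving them the same noise (\cite{FS}). The dynamics is run in $\cG$, where it relaxes at a rate independent of $n$:
\begin{equation}\label{sde}
dv_t=-\mathrm DH(v_t)\,dt+\sqrt2\,dB_t.
\end{equation}
Here $B$ is a standard Brownian motion in $\cG$. This diffusion is reversible for $\mu$, and its law converges to $\mu$ by strong convexity. Its semigroup $P_t$ satisfies
\[
\Cov_\mu(g_1,g_2)=\int_0^\infty E_\mu\langle\mathrm DP_tg_1,\mathrm Dg_2\rangle\,dt
\]
whenever $g_1,g_2$ and their gradients are square integrable (\cite{BGL}).

Let $U_{s,t}$ be the solution operator on $\cG$, from time $s$ to time $t$, of $\dot u=-\mathrm D^2H(v_t)u$. The derivative of $v_t$ with respect to $v_0$ is $U_{0,t}$. Hence (\ref{ibp}) holds with
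\[
\tau_{xy}(v)=\int_0^\infty E\big[\langle j_x,U_{0,t}j_y\rangle\mid v_0=v\big]\,dt.
\]
This function is bounded by $K\|j_x\|_2\|j_y\|_2$. Taking $g(X)=X_y$ shows that $E\tau_{xy}=\Sigma_{xy}$.

We claim that
\begin{equation}\label{taulip}
|\tau_{xy}(v)-\tau_{xy}(v')|\le C\|v-v'\|_p.
\end{equation}
Solve (\ref{sde}) from $v$ and from $v'$ with the same noise. The difference satisfies the equation of Lemma \ref{ode}, with $b=0$ and $M_t$ the average of $\mathrm D^2H$ over the segment $[v_t',v_t]$. So $\|v_t-v_t'\|_p\le e^{-ct}\|v-v'\|_p$.

The same lemma bounds the $\ell^p$ norms of $U_{s,t}$ and $U'_{s,t}$ on $\cG$ by $e^{-c(t-s)}$. It also bounds their adjoints, which solve equations of the same kind in reversed time. Duhamel's formula gives
\[
\langle j_x,(U_{0,t}-U'_{0,t})j_y\rangle=-\int_0^t\sum_e(U_{s,t}^*j_x)_e\,\big(a_e(v_s)-a_e(v_s')\big)\,(U'_{0,s}j_y)_e\,ds.
\]
Apply H\"older's inequality with exponents $(3,3,3)$, followed by (\ref{alip}), $\|\cdot\|_3\le\|\cdot\|_p$ and (\ref{jp}). The right side is at most
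\[
C\|v-v'\|_p\int_0^te^{-c(t-s)}e^{-2cs}\,ds
\]
in absolute value. Integration over $t$ proves (\ref{taulip}).

Now let $\mu'$ be the probability measure proportional to $W\mu$. It is stationary for (\ref{sde}) with the extra drift $\sum_z(\partial_z\log W)j_z$. By (\ref{jp}), this drift always has $\ell^p$ norm at most $CL$. Let $v'_t$ be the stationary solution, and solve (\ref{sde}) from $v_0=v_0'$ with the same noise. Lemma \ref{ode} gives $\|v_t-v'_t\|_p\le CL$ for all $t$. Therefore
\[
|E\tau_{xy}(v_t)-E_{\mu'}\tau_{xy}|\le CL.
\]
As $t\to\infty$, $E\tau_{xy}(v_t)\to\Sigma_{xy}$, and (\ref{stab}) follows. \qed

\subsection*{Proof of Lemma \ref{mgf}}

For $0\le s\le1$, let $E_s$ be expectation under the tilt by $\exp(s\sum_xw_xX_x)$. By Lemma \ref{stein},
\begin{equation}\label{mean}
E_sX_x=EX_x+s\sum_yw_yE_s\tau_{xy}=EX_x+s\sum_y\Sigma_{xy}w_y+O(1).
\end{equation}
Multiply by $w_x$, sum over $x$ and integrate over $s$. This gives
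\[
\log E\exp\Big(\sum_xw_xX_x\Big)=\sum_xw_xEX_x+\frac12\sum_{x,y}w_xw_y\Sigma_{xy}+O(1).
\]
For $w=\delta_x$ the left side vanishes, which gives the formula for $EX_x$. Substituting it and using $\Gamma(x,y)=\Sigma_{xx}+\Sigma_{yy}-2\Sigma_{xy}$ proves (\ref{quad}). \qed

\subsection*{Proof of Proposition \ref{pair}}

The first two parts of Lemma \ref{geom} give
\[
\|j_x-j_y\|_2^2=\sup_h\frac{(h_x-h_y)^2}{\cE(h)}\asymp\log(2+|x-y|).
\]
The estimate for $\Gamma=\Gamma(x,y)$ follows from (\ref{BL}).

Put $T=X_x-X_y$, and let $E_*$ be expectation under the tilt by $e^{(X_x+X_y)/2}$. By (\ref{quad}),
\[
\lambda(x,y)=E\big[e^{(X_x+X_y)/2}e^{-|T|/2}\big]\asymp e^{-\Gamma/8}E_*e^{-|T|/2}.
\]
Under this tilt, $T$ has a log-concave density by Pr\'ekopa's theorem. Its mean is $O(1)$, by (\ref{mean}) and the formula for $EX_x$. Its variance satisfies $s^2\asymp\Gamma\ge c$, by (\ref{BL}).

A log-concave density on $\R$ with variance $s^2$ is at most $1/s$ everywhere, and at least $c/s$ within distance $s/9$ of its mean (\cite{LV}, Section 5). Hence $E_*e^{-|T|/2}\asymp\Gamma^{-1/2}$. \qed

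\refstepcounter{section}
\section*{Appendix B: Proofs for Section 3}

For $F$ in (\ref{soft}) and $x\in B$, put $p_x=e^{\beta(\phi_x+m_x)}/F^\beta$. Then $\sum_xp_x=1$ and
\begin{equation}\label{der}
\partial_xF=Fp_x,\qquad\partial_x\partial_yF=\beta Fp_x\mathbf 1_{\{x=y\}}-(\beta-1)Fp_xp_y.
\end{equation}
All sums in this appendix run over $B$.

\subsection*{Proof of Lemma \ref{isol}}

Only the upper bound needs proof. Evaluate $F$ and $p_x$ at $Y$, and define
\[
\pi_x=E[Fp_x],\qquad\pi_{xy}=E[Fp_xp_y],\qquad t_x(y)=\frac{\pi_{xy}}{\pi_x},\qquad q_x(r)=\sum_{z:|z-x|\ge r}t_x(z).
\]
Let $\mu_x$ and $\mu_{xy}$ be the probability measures obtained by weighting the law of $Y$ by $Fp_x$ and by $Fp_xp_y$. The function
\[
\log(Fp_x)=\beta(\phi_x+m_x)-(\beta-1)\log F
\]
is concave. So the negative log-density of $\mu_x$ has Hessian at least $K^{-1}\cE$.

Fix $x\ne y$, put $r=|x-y|$, and take $h$ from part 2 of Lemma \ref{geom}. Let $T$ be the derivative of $J$ in the direction $h-h_o\mathbf 1$. Integration by parts gives
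\[
\mu_x(T)=\beta h_x-(\beta-1)\sum_zt_x(z)h_z-h_o\ge1-h_o+(\beta-1)q_x(r).
\]
The same identity at $y$ gives $\mu_y(T)\le-1-h_o$. Thus
\begin{equation}\label{gap}
\mu_x(T)-\mu_y(T)\ge(\beta-1)q_x(r).
\end{equation}

The function $T$ is Lipschitz for the norm $\cE^{1/2}$, with constant $K\cE(h)^{1/2}$. The Bakry--\'Emery criterion and Herbst's argument (\cite{BGL}, Chapter 5) give
\[
\log\mu_x\big(e^{s(T-\mu_x(T))}\big)\le s^2K^3\cE(h)/2,\qquad s\in\R.
\]
Since $d\mu_{xy}/d\mu_x\le1/t_x(y)$, Jensen's inequality and optimization in $s$ yield
\[
|\mu_{xy}(T)-\mu_x(T)|^2\le2K^3\cE(h)\log(\pi_x/\pi_{xy}).
\]
The same holds with $\mu_y$ and $\pi_y$ in place of $\mu_x$ and $\pi_x$. Comparison with (\ref{gap}) shows that
\[
\pi_{xy}\le(\pi_x+\pi_y)(2+r)^{-c(\beta-1)^2}\qquad\text{whenever }q_x(r)>1/4.
\]

A disc of radius $r$ holds at most $C(1+r)^2$ sites. So we can choose $\beta(K)$ large enough that the sum of $\pi_{xy}$ over these ordered pairs is at most $\frac14\sum_x\pi_x=\frac14EF$.

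For fixed $x$, consider the remaining sites $y\ne x$, if there are any. Let $r_*$ be their least distance from $x$. Their total weight $\sum_yt_x(y)$ is at most $q_x(r_*)\le1/4$. Altogether $\sum_{x\ne y}\pi_{xy}\le\frac12EF$, and therefore
\[
\tfrac12EF\le E\Big[F\sum_xp_x^2\Big]\le E\Big[F\bigvee_xp_x^{1/\beta}\Big]=E\bigvee_xe^{Y_x+m_x}.
\]
\qed

\subsection*{Proof of Theorem \ref{univ}}

We interpolate between $X$ and a Gaussian vector, with a random kernel in place of the covariance, as in \cite{NPV}. Let $G$ be centered Gaussian with covariance $\Sigma$, independent of $X$. Assume $a\ne0$, and take $B=\{x:a_x>0\}$ and $m_x=\log a_x+EX_x$. Put
\[
Y^t=\sqrt t\,(X-EX)+\sqrt{1-t}\,G,\qquad\varphi(t)=EF(Y^t).
\]
Both vectors have all exponential moments, so $\varphi$ is continuous on $[0,1]$ and differentiable on $(0,1)$. By (\ref{ibp}) and Gaussian integration by parts,
\[
\varphi'(t)=\frac12\sum_{x,y}E\big[\partial_x\partial_yF(Y^t)(\tau_{xy}-\Sigma_{xy})\big].
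\]

Condition on $G$. As functions of $X$, the weights $(Fp_x)(Y^t)$ and $(Fp_xp_y)(Y^t)$ satisfy the hypotheses of (\ref{stab}) with $L=4\beta$. Applying (\ref{stab}) to each term of (\ref{der}), we obtain
\[
|\varphi'(t)|\le C\beta^2\Big(\sum_xE[Fp_x]+\sum_{x,y}E[Fp_xp_y]\Big)=2C\beta^2\varphi(t).
\]
Hence $\varphi(1)\asymp\varphi(0)$.

Lemma \ref{isol} applies to $X-EX$. By (\ref{BL}), it also applies to $G$. Consequently
\[
\ell(a)\asymp\varphi(1)\asymp\varphi(0)\asymp E\bigvee_xa_xe^{G_x+EX_x}.
\]
The last expression is comparable to $\ell^\Gamma(a)$, because $EX_x=-\Sigma_{xx}/2+O(1)$. \qed

\subsection*{Proof of Theorem \ref{slep}}

For any centered Gaussian vector $G$ on $B$, with variogram $\gamma$, define
\[
\Psi_B(\gamma)=E\Big(\sum_xe^{\beta(G_x-\Var(G_x)/2)}\Big)^{1/\beta}.
\]
We use Kahane's interpolation (\cite{Kahane}). Let $G$ and $G'$ be independent, with variograms $\gamma$ and $\gamma'$. Put $G^t=\sqrt t\,G'+\sqrt{1-t}\,G$, and evaluate $F$, with $m=0$, at the vector $(G^t_x-\Var(G_x^t)/2)_x$. By (\ref{der}),
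\[
\frac d{dt}EF=\frac{\beta-1}4\sum_{x,y}\big(\gamma'(x,y)-\gamma(x,y)\big)E[Fp_xp_y].
\]
Thus $\Psi_B$ depends only on the variogram, and for $b\ge0$,
\begin{equation}\label{kah}
\gamma'\le\gamma+b\ \text{ on }B\quad\Longrightarrow\quad\Psi_B(\gamma')\le e^{(\beta-1)b/4}\Psi_B(\gamma).
\end{equation}
For a field satisfying $M(K)$, Theorem \ref{univ} and Lemma \ref{isol} give
\begin{equation}\label{psi}
\epsilon_B\asymp\Psi_B(\Gamma).
\end{equation}

The function $t/8+\frac12\log t$ has derivative at least $1/8$. So Proposition \ref{pair} and $\lambda\le L\lambda'$ imply $\Gamma'\le\Gamma+8\log(CL)$ on $B$. The theorem follows from (\ref{kah}) and (\ref{psi}). \qed

\refstepcounter{section}
\section*{Appendix C: Proofs for Section 4}

We begin with a fractional moment estimate.

\begin{lem}\label{frac}
Let $Y$ be a random vector on a $K$-network with $Ee^{Y_x}=1$ for all $x$. Suppose that $Y$ satisfies (\ref{quad}) with a variogram $\gamma$ in place of $\Gamma$. Suppose also that, for some $\eta>1$ and every $\delta>0$,
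\begin{equation}\label{logvar}
|\gamma(x,y)-8\eta\log(2+|x-y|)|\le\delta\log(2+|x-y|)+C_\delta.
\end{equation}
Let $E_x$ be expectation under the tilt by $e^{Y_x}$. Then there is $s\in(0,1)$ such that
\begin{equation}\label{far}
E_x\Big(\sum_{y:|y-x|>r}e^{Y_y-Y_x}\Big)^s\le Cr^{-c},\qquad x\in A,\ r\ge1.
\end{equation}
Moreover, $E\bigvee_{x\in B}e^{Y_x}\ge c\,\sharp B$ for all $B\subset A$. The constants depend only on those in the hypotheses.
\end{lem}

\begin{proof}
Let $S=\{y\in A:r<|y-x|\le2r\}$, and assume it is nonempty. The set $D$ of sites within distance $2r$ of $x$ then has $\sharp D\asymp r^2$. Let $u$ be the uniform distribution on $D$. It gives mass at most $C(1+t)^2/r^2$ to any disc of radius $t$. By (\ref{logvar}), uniformly in $z\in D$,
\begin{equation}\label{avg}
\sum_{z'}u_{z'}\gamma(z,z')=(8\eta+o(1))\log r\qquad(r\to\infty).
\end{equation}

Put $\bar Y=\sum_zu_zY_z$, and fix $0<t<1-1/\eta$. Apply (\ref{quad}) to $w=(1-t)\delta_x+tu$, and to $w=\delta_x+\delta_y-u$ with $y\in S$. This gives
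\[
E_xe^{t(\bar Y-Y_x)}=r^{-4\eta t+2\eta t^2+o(1)},\qquad E_xe^{Y_y-\bar Y}=r^{2\eta+o(1)}.
\]
With $s=t/(1+t)$, H\"older's inequality yields
\[
E_x\Big(\sum_{y\in S}e^{Y_y-Y_x}\Big)^s\le\big(E_xe^{t(\bar Y-Y_x)}\big)^{1-s}\Big(\sum_{y\in S}E_xe^{Y_y-\bar Y}\Big)^s\le r^{-2s(\eta-1-\eta t)+o(1)}.
\]
For bounded $r$ the left side is bounded, since $E_xe^{Y_y-Y_x}=1$. Summing over dyadic annuli, with $(a+b)^s\le a^s+b^s$, proves (\ref{far}).

It follows that $S_x=\sum_{y\in A}e^{Y_y-Y_x}$ satisfies $E_xS_x^s\le C$. By Jensen's inequality,
\[
E\bigvee_{x\in B}e^{Y_x}\ge E\frac{\sum_{x\in B}e^{2Y_x}}{\sum_{y\in A}e^{Y_y}}=\sum_{x\in B}E_xS_x^{-1}\ge c\,\sharp B.\qedhere
\]
\end{proof}

If $G$ is centered Gaussian, then $Y_x=G_x-\Var(G_x)/2$ satisfies (\ref{quad}) with no error. So the lemma applies to every H\"usler--Reiss model that satisfies (\ref{logvar}) with $\eta>1$. We also note that H\"older's inequality gives, for every variogram $\gamma$,
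\begin{equation}\label{holder}
\epsilon_B^\gamma\le\Psi_B(\gamma)\le(\sharp B)^{1/\beta}(\epsilon_B^\gamma)^{1-1/\beta}.
\end{equation}

\subsection*{Proof of Theorem \ref{threshold}}

1. Fix $\eta'\in(1,\eta)$ and let $\gamma(x,y)=4\eta'\log(1+|x-y|^2)$. This is a variogram, since
\[
\log(1+r^2)=\int_0^\infty(1-e^{-tr^2})e^{-t}\,\frac{dt}t.
\]
Proposition \ref{pair} and the hypothesis give $\gamma\le\Gamma+C$. By Lemma \ref{frac}, (\ref{holder}), (\ref{kah}) and (\ref{psi}),
\[
c\,\sharp B\le\epsilon_B^\gamma\le\Psi_B(\gamma)\le C\Psi_B(\Gamma)\le C\epsilon_B.
\]

2. By Proposition \ref{pair}, for $x,y\in B_n$ at distance $r$,
\[
\Gamma(x,y)\le8\log(2+r)+C\sqrt{\log(2+r)}.
\]
We compare with a branching random walk. The cells of level $0$ are the single sites. The cells of level $k\ge1$ are the half-open dyadic squares of side $2^k$. Let $k_n$ be the least integer with $2^{k_n}>n$, and put $s_k=2k\log4+b\sqrt k$.

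Give each cell of level $k$ an independent centered normal variable of variance $s_{k+1}-s_k$. Let $L_k(x)$ be the sum of the variables of the cells of levels $0,\dots,k-1$ that contain $x$, minus $s_k/2$. Denote by $\gamma$ the variogram of $L_{k_n}$. If the smallest common cell of $x\ne y$ has level $k$, then $\gamma(x,y)=2s_k$ and $|x-y|\le2^{k+1}$. Hence $\Gamma\le\gamma$ on $B_n$ for a large fixed $b$. By (\ref{psi}), (\ref{kah}) and (\ref{holder}), it suffices to prove that
\[
\epsilon^\gamma_{B_n}=E\bigvee_{x\in B_n}e^{L_{k_n}(x)}=o(n^2).
\]

Fix $k_0\ge1$. Call $x$ low if $e^{L_k(x)}\le4^kk^{-2}$ for some $k\in[k_0,k_n]$. The factor $e^{L_{k_n}-L_k}$ has mean one and is constant on each of the at most $4^{k_n-k}$ occupied cells of level $k$. So the expected maximum over low sites is at most $4^{k_n}\sum_{k\ge k_0}k^{-2}$.

Bound the maximum over the other sites by their sum, and tilt each term by $e^{L_{k_n}(x)}$. With $W$ a standard Brownian motion, the expected sum is
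\[
\sharp B_n\,P\big(W(s_k)>-\tfrac b2\sqrt k-2\log k\ \text{ for all }k_0\le k\le k_n\big).
\]
This probability tends to zero, since $\liminf_kW(s_k)/\sqrt k=-\infty$ almost surely. Divide by $n^2$, let $n\to\infty$, and then let $k_0\to\infty$. \qed

\subsection*{Proof of Theorem \ref{exponent}}

By Proposition \ref{pair}, $\Gamma$ satisfies (\ref{logvar}) with the given $\eta$.

1. Lemmas \ref{mgf} and \ref{frac} show that (\ref{far}) holds for $Y=X$. With an empty maximum equal to zero,
\[
\theta^{(r)}_{\{x\}}=E_x\Big(1-\bigvee_{y\in V_r(x)}e^{X_y-X_x}\Big)_+.
\]
For $r=\infty$ the sum of these terms over $x$ telescopes to $\epsilon_{A_n}$. Furthermore,
\[
0\le\theta^{(r)}_{\{x\}}-\theta^{(\infty)}_{\{x\}}\le E_x\Big(1\wedge\sum_{y:|y-x|>r}e^{X_y-X_x}\Big)\le Cr^{-c}.
\]
Averaging over $x$ proves the estimate. Positivity of the limit follows from Theorem \ref{threshold}.

2. Write $N=f(n)$. By Theorem \ref{univ}, it suffices to treat $\epsilon^\Gamma_{A_n}$. Choose a centered Gaussian vector $G$ with variogram $\Gamma$ and $\sum_xG_x=0$. As in (\ref{avg}), uniformly in $x$,
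\[
\Var(G_x)=\frac1N\sum_y\Gamma(x,y)-\frac1{2N^2}\sum_{y,z}\Gamma(y,z)=(2\eta+o(1))\log N.
\]
The function $g_n(q)=\log E\exp(q\bigvee_xG_x)/\log N$ is convex and vanishes at zero. For fixed $q>0$,
\[
\epsilon_{A_n}^{q^2\Gamma}=N^{g_n(q)-q^2\eta+o(1)}.
\]
Put $q_*=\eta^{-1/2}\ge1$. If $q>q_*$, Lemma \ref{frac} places the left side between $cN$ and $N$. Hence $g_n(q)\to1+q^2\eta$. For $q'>q>q_*$, convexity gives
\[
g_n(q)-(q-1)\frac{g_n(q')-g_n(q)}{q'-q}\le g_n(1)\le\frac{g_n(q)}q.
\]
Let $n\to\infty$, and then let $q'$ and $q$ decrease to $q_*$. Both bounds tend to $2\sqrt\eta$. Therefore $\epsilon_{A_n}^\Gamma=N^{2\sqrt\eta-\eta+o(1)}$. \qed

\end{document}
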